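\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title[Secure State Reconstruction via Pairwise Conflicts]{On the Complexity of Secure State Reconstruction: Short Proofs via Pairwise Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mao, Mitra, Sundaram, and Tabuada proved that reconstructing the state of a linear system while discarding as few sensors as possible is NP-hard. We give a proof of a few lines, directly from vertex cover: the edges are the state variables, the vertices are the sensors, and each sensor reports its own index. We then shorten the proof of their companion result, that the problem is solvable in polynomial time when at most $s$ sensors are attacked and every eigenvalue is observable by at least $2s+1$ sensors. Under these two assumptions, the measurements of a sensor are false exactly when they contradict those of more than $s$ sensors, taken one at a time. The resulting algorithm computes no eigenvalues and does not decompose the system.
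\end{abstract}

\maketitle

\section{INTRODUCTION}

This paper deals with Cyber-Physical Systems in which an adversary controls some of the sensors. The Secure State-Reconstruction (SSR) problem asks for a state that explains the measurements of as many sensors as possible. It is well understood when the true state can be recovered in principle: against $s$ attacked sensors, the system must be $2s$-sparse observable~\cite{FTD,ST}.

The cost of recovering it was studied by Mao, Mitra, Sundaram, and Tabuada~\cite{MMST}, whose first result is that the SSR problem is NP-hard. Following~\cite{CT,FTD}, they convert a compressed sensing instance into an SSR instance by computing a kernel and a particular solution, and they take the hardness of compressed sensing from Natarajan~\cite{Nat}. An earlier result on attack identification~\cite[Corollary 4.2]{PDB} also quotes the hardness of sparse recovery. In both arguments, the combinatorial work is done in the cited theorem. For a constant state and scalar sensors, the SSR problem is that of violating the fewest equations of a linear system. This special case is known to be NP-hard~\cite{AK}, even to approximate within a constant factor~\cite{ABSS}.

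On the positive side, \cite{MMST} gives a polynomial-time algorithm for $2s$-eigenvalue observable systems with at most $s$ attacked sensors, building on~\cite{MS}. It finds the Jordan form, splits the state space and every measurement space along the generalized eigenspaces, and holds a majority vote in each piece. The extension to stronger attacks in~\cite{TOTA} uses the same decomposition.

Our goal is to prove these results more simply. We do so by asking only which \emph{pairs} of sensors contradict each other. The paper contributes the following:
\begin{enumerate}
\item A proof that the SSR problem is NP-hard whose only outside ingredient is the NP-hardness of vertex cover.
\item Short reductions from the same problem for scalar sensors, both when the system matrix $\bA$ is the identity, as in the instances of~\cite{MMST}, and when $\bA$ has distinct eigenvalues.
\item A proof of the polynomial-time result of~\cite{MMST}, under the same assumptions, in which the attacked sensors are found by counting contradictions.
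\end{enumerate}

The first reduction needs no linear algebra and no counting, since the sets of sensors that can be discarded are precisely the vertex covers of the input graph. In the third item, one lemma based on the Cayley--Hamilton theorem replaces the system decomposition. The theorems in items 1 and 3 belong to~\cite{MMST}, and what we offer is their proofs. We do not revisit the separate result of~\cite{MMST} that checking sparse observability is coNP-complete.

Several of the ideas have precedents. Representing a vertex by its incident edges is the device behind Karp's reduction to set packing~\cite{Karp}. Graphs of pairwise consistent measurements are a standard tool for rejecting outliers in computer vision~\cite{YSC,SYC}, where clique reductions have also been used to prove hardness~\cite{CCN}. An and Yang~\cite{AY} compare sensors whose observability matrices have the same row space. Discarding the vertices of degree greater than $s$ is Buss's rule for vertex cover~\cite{BG}. What we add to that rule is the fact that, under the assumptions of item 3, no false sensor escapes it.

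Sections~\ref{sec:prelim} and~\ref{sec:form} fix the notation and state the problem. Section~\ref{sec:hard} proves NP-hardness, and Section~\ref{sec:poly} gives the algorithm. Section~\ref{sec:conn} applies it to systems whose eigenvalues have geometric multiplicity one, and Section~\ref{sec:concl} concludes.

\section{PRELIMINARIES AND NOTATION}
\label{sec:prelim}

We write $|\cI|$ for the size of a finite set, $\bI_n$ for the identity matrix, $\mathbf{1}$ for the all-ones vector, and $sp(\bA)\subset\mathbb{C}$ for the set of eigenvalues of $\bA$. Kernels and eigenvectors are taken over $\mathbb{C}$. Thus every nonzero $\bA$-invariant subspace contains an eigenvector of $\bA$.

Complexity statements refer to rational inputs written in binary. A rational linear system can be solved, or found to have no solution, in polynomial time~\cite{Edm}. For real inputs, our algorithm uses polynomially many arithmetic operations and tests for zero.

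\section{PROBLEM FORMULATION}
\label{sec:form}

\subsection{System Model}
We adopt the model of~\cite{MMST}. A state $\bx(k)\in\mathbb{R}^n$ is monitored by sensors $i=1,\dots,N$ according to:
\begin{equation}
\label{eq:sys}
\bx(k+1)=\bA\bx(k),\qquad \mathbf{y}_i(k)=\bC_i\bx(k)+\mathbf{e}_i(k)\in\mathbb{R}^{p_i}.
\end{equation}
The signal $\mathbf{e}_i$ is arbitrary if sensor $i$ is attacked and is zero otherwise. Sensor $i$ is \emph{scalar} if $p_i=1$.

Let $\cO_i$ be the matrix obtained by stacking $\bC_i,\bC_i\bA,\dots,\bC_i\bA^{\tau_i-1}$. Here the observability index $\tau_i\le n$ is the least positive integer for which appending $\bC_i\bA^{\tau_i}$ does not raise the rank. By this choice, the unobservable subspace $K_i=\ker\cO_i$ is $\bA$-invariant. Stacking $\mathbf{y}_i(0),\dots,\mathbf{y}_i(\tau_i-1)$ gives a vector $\bY_i$, which equals $\cO_i\bx(0)$ if sensor $i$ is not attacked. We call $\bY_i=\cO_i\bx$ the \emph{equation of sensor $i$}.

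\subsection{The Secure State-Reconstruction Problem}

\begin{problem} (Secure state-reconstruction~\cite{MMST})\\
{\bf Input:} The matrix $\bA$ and the pairs $(\bC_i,\bY_i)$ for $i=1,\dots,N$.\\
{\bf Question:} Find a smallest set $\cI$ of sensors such that the equations of the sensors outside $\cI$ have a common solution $\bx\in\mathbb{R}^n$, and find such a solution.
\end{problem}

\subsection{Two Notions of Observability}
The following definitions are used for the positive results only.

\begin{definition}[Sparse observability~\cite{FTD,ST}]
System~\eqref{eq:sys} is $k$-sparse observable if $\bigcap_{j\notin\cI}K_j=\{0\}$ for every set $\cI$ of at most $k$ sensors.
\end{definition}

\begin{definition}[Eigenvalue observability, see~\cite{MMST}]
Sensor $j$ observes $\lambda\in sp(\bA)$ if $\ker(\bA-\lambda\bI_n)\cap\ker\bC_j=\{0\}$. The set of such sensors is denoted by $\cS_\lambda$. System~\eqref{eq:sys} is $k$-eigenvalue observable if $|\cS_\lambda|\ge k+1$ for every $\lambda\in sp(\bA)$.
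\end{definition}

In the terminology of~\cite{MMST}, these conditions say that the corresponding index is at least $k$. An eigenvector of $\bA$ lies in $\ker\bC_j$ exactly when it lies in $K_j$, and therefore:
\begin{equation}
\label{eq:pbh}
j\notin\cS_\lambda\iff K_j\text{ contains an eigenvector of $\bA$ with eigenvalue }\lambda.
\end{equation}

\section{SSR CONTAINS VERTEX COVER}
\label{sec:hard}

We start from one of Karp's original NP-hard problems~\cite{Karp}. Isolated vertices play no role in it, so we exclude them.

\begin{problem} (Vertex cover)\\
{\bf Input:} A simple graph $G$ without isolated vertices.\\
{\bf Question:} Find the least size of a vertex cover, that is, of a set of vertices containing an endpoint of every edge.
\end{problem}

\begin{theorem}[{\cite[Theorem 4.1]{MMST}}]
\label{thm:hard}
Solving the SSR problem is NP-hard.
\end{theorem}

\begin{proof}
Number the vertices of $G$ from $1$ to $N$ and its edges from $1$ to $n$, and let $\bA=\bI_n$. Sensor $i$ measures the coordinates $x_e$ of the edges $e$ at vertex $i$, and reports the value $i$ for each of them. Since $\cO_i=\bC_i$, its equation reads:
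\begin{equation}
\label{eq:label}
x_e=i\quad\text{for every edge $e$ at vertex $i$.}
\end{equation}
A set of sensors has a common solution if and only if no coordinate is assigned two values, that is, if and only if no two of these sensors share an edge. Hence the sensors outside $\cI$ have a common solution exactly when $\cI$ is a vertex cover of $G$.
\end{proof}

The instances built in~\cite{MMST} have $\bA=\bI_n$ and scalar sensors. Part (a) of the next result recovers this additional feature. Part (b) shows that hardness does not depend on repeated eigenvalues.

\begin{proposition}
\label{prop:scalar}
The SSR problem with scalar sensors is NP-hard in each of the following cases:
\begin{enumerate}
\item[(a)] $\bA=\bI_n$, and all entries of the $\bC_i$ and $\bY_i$ are $0$ or $1$;
\item[(b)] $\bA=\mathrm{diag}(1,2,\dots,n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) A sensor is now a single linear equation, and we use the familiar device of equations that reward the values $0$ and $1$ (cf.~\cite{AK}). Let $G$ have $m$ edges and least cover size $c$. Take one variable per vertex, and the equations:
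\[
x_v=0\ \text{ for each vertex }v,\qquad x_u=1,\quad x_v=1,\quad x_u+x_v=1\ \text{ for each edge }uv.
\]
The indicator vector of a smallest cover violates $c$ vertex equations and one equation per edge. Conversely, given any $\bx$, let $U=\{v: x_v=1\}$ and let $t$ be the number of edges with no endpoint in $U$. Every edge has a violated equation and these $t$ edges have at least two, so $\bx$ violates at least $|U|+m+t$ equations. Adding to $U$ one endpoint of each of the $t$ edges yields a cover, so $|U|+t\ge c$. The optimal size of $\cI$ is therefore $m+c$.

(b) Number the vertices and edges as in Theorem~\ref{thm:hard}. Let $\bC_i$ be the indicator row vector of the $d_i$ edges at vertex $i$, and let $\bY_i=i\,\cO_i\mathbf{1}$. The row $\bC_i\bA^k$ has entry $e^k$ in the column of each such edge $e$, and zeros elsewhere. On these columns, the first $d_i$ rows form an invertible Vandermonde matrix. Hence $\tau_i=d_i$, and the equation $\cO_i(\bx-i\mathbf{1})=0$ of sensor $i$ is equivalent to~\eqref{eq:label}. All the data are nonnegative integers of size at most $Nn^n$, so they have polynomially many bits.
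\end{proof}

\section{SOLVING SSR BY COUNTING CONFLICTS}
\label{sec:poly}

In the proof of Theorem~\ref{thm:hard}, the contradictions between sensors form an arbitrary graph. We now show that eigenvalue observability forces a false sensor to contradict many others.

\begin{definition}[Conflict]
Sensors $i$ and $j$, possibly equal, \emph{conflict} if their equations have no common solution in $\mathbb{R}^n$. We denote by $\cI_s$ the set of sensors that conflict with more than $s$ sensors.
\end{definition}

For $\bx\in\mathbb{R}^n$, let $\cD(\bx)=\{i:\bY_i\ne\cO_i\bx\}$ be the set of sensors that disagree with $\bx$. If at most $s$ sensors are attacked, then $|\cD(\bx(0))|\le s$.

\begin{lemma}
\label{lem:key}
For every $\bx\in\mathbb{R}^n$ and $i\in\cD(\bx)$, there is a $\lambda\in sp(\bA)$ such that $i$ conflicts with every sensor in $\cS_\lambda\setminus\cD(\bx)$.
\end{lemma}

\begin{proof}
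We may assume that the equation of sensor $i$ has a solution $\mathbf{z}$, since otherwise $i$ conflicts with every sensor. As $K_i$ is $\bA$-invariant, the complex polynomials $f$ with $f(\bA)(\mathbf{z}-\bx)\in K_i$ form an ideal. This ideal contains the characteristic polynomial of $\bA$, and it does not contain $1$ because $i\in\cD(\bx)$. Its members therefore share a root $\lambda\in sp(\bA)$, namely any root of its generator.

Suppose that $j\notin\cD(\bx)$ does not conflict with $i$, and let $\mathbf{w}$ solve both of their equations. Then $\mathbf{z}-\mathbf{w}\in K_i$ and $\mathbf{w}-\bx\in K_j$. Let $\chi$ be the characteristic polynomial of the restriction of $\bA$ to $K_j$, with $\chi=1$ if $K_j=\{0\}$. By the Cayley--Hamilton theorem, $\chi(\bA)$ vanishes on $K_j$, so:
\[
\chi(\bA)(\mathbf{z}-\bx)=\chi(\bA)(\mathbf{z}-\mathbf{w})\in K_i.
\]
Thus $\chi$ belongs to the ideal and $\chi(\lambda)=0$. By~\eqref{eq:pbh}, $j\notin\cS_\lambda$.
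\end{proof}

\begin{theorem}
\label{thm:count}
Let system~\eqref{eq:sys} be $2s$-eigenvalue observable, and let $\bx\in\mathbb{R}^n$ satisfy $|\cD(\bx)|\le s$. Then $\cD(\bx)=\cI_s$, and $\bx$ is the only common solution of the equations of the sensors outside $\cI_s$. Moreover, $(\bx,\cI_s)$ is the unique solution of the SSR problem.
\end{theorem}

\begin{proof}
A sensor outside $\cD(\bx)$ can conflict only with sensors in $\cD(\bx)$, so it has at most $s$ conflicts. By Lemma~\ref{lem:key}, a sensor in $\cD(\bx)$ has at least $(2s+1)-s=s+1$ conflicts. Hence $\cD(\bx)=\cI_s$.

Two common solutions of the remaining equations differ by an element of the invariant subspace $\bigcap_{j\notin\cI_s}K_j$. If this subspace were nonzero, it would contain an eigenvector, and~\eqref{eq:pbh} would give $\cS_\lambda\subseteq\cI_s$ for its eigenvalue $\lambda$. This is impossible because $|\cI_s|\le s$.

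Finally, any solution $(\bx',\cI')$ of the SSR problem satisfies $\cI'=\cD(\bx')$ and $|\cI'|\le s$, by minimality. Applying the above to $\bx'$ gives $\cI'=\cI_s$, and then $\bx'=\bx$.
\end{proof}

\begin{corollary}[{\cite[Corollary 1]{MMST}}]
\label{cor:poly}
For $2s$-eigenvalue observable systems with at most $s$ attacked sensors, the SSR problem is solvable in polynomial time, and the state it returns is $\bx(0)$.
\end{corollary}

\begin{proof}
Test each pair of sensors for a conflict, discard $\cI_s$, and solve the remaining equations. The output is correct by Theorem~\ref{thm:count}. The work consists of at most $N^2+1$ linear systems, which have polynomial size because $\tau_i\le n$.

If $s$ is not supplied, try $t=0,1,\dots$ until $|\cI_t|\le t$ and the equations outside $\cI_t$ have a common solution. This happens for some $t\le s$, and Theorem~\ref{thm:count} applies to that solution with $t$ in place of $s$.
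\end{proof}

\begin{remark}
Eigenvalues appear only in the analysis, so on rational inputs the algorithm runs exactly in rational arithmetic. The price is a number of tests that is quadratic in $N$. The operation count in~\cite{MMST} is linear in the number of sensors once a Jordan form is available.
\end{remark}

\section{SYSTEMS WITH GEOMETRIC MULTIPLICITY ONE}
\label{sec:conn}

Corollary~\ref{cor:poly} assumes eigenvalue observability, whereas unique reconstruction requires only sparse observability. For completeness, we derive from~\eqref{eq:pbh} the case identified in~\cite{MMST} in which the two notions agree.

\begin{proposition}[\cite{MMST}]
\label{prop:equiv}
If every eigenvalue of $\bA$ has geometric multiplicity one, then system~\eqref{eq:sys} is $k$-sparse observable exactly when it is $k$-eigenvalue observable.
\end{proposition}

\begin{proof}
Let $\mathbf{v}_\lambda$ span the eigenspace of $\lambda$. The invariant subspace $\bigcap_{j\notin\cI}K_j$ is nonzero if and only if it contains some $\mathbf{v}_\lambda$, which by~\eqref{eq:pbh} means that $\cI$ contains some $\cS_\lambda$. Such a set $\cI$ of size at most $k$ exists if and only if $|\cS_\lambda|\le k$ for some $\lambda$.
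\end{proof}

Together with Corollary~\ref{cor:poly}, this gives the following result.

\begin{corollary}[\cite{MMST}]
\label{cor:one}
Suppose that every eigenvalue of $\bA$ has geometric multiplicity one, that system~\eqref{eq:sys} is $2s$-sparse observable, and that at most $s$ sensors are attacked. Then the SSR problem is solvable in polynomial time.
\end{corollary}

\begin{remark}
By Proposition~\ref{prop:scalar}(b), the assumption on multiplicities alone does not suffice in Corollary~\ref{cor:one}, unless $\mathrm{P}=\mathrm{NP}$.
\end{remark}

\section{CONCLUSION}
\label{sec:concl}

Conflicts between pairs of sensors explain both the hardness theorem and the polynomial-time result of~\cite{MMST}. In general they can encode any graph, so that the SSR problem contains vertex cover. For a $2s$-eigenvalue observable system with at most $s$ attacked sensors, counting them reveals the false measurements. Our reductions do not guarantee $2s$-sparse observability when $s$ is the number of attacked sensors. They therefore do not settle the conjecture of~\cite{MMST} if it is read as asserting hardness under that guarantee.

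\end{document}
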